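# THE PRICE OF THE ORDER OF CONVERGENCE IN BARRIER AND QUASIBARRIER METHODS FOR LINEAR PROGRAMMING

Claude

*Autonomous unpublished manuscript*

Power barriers and quasibarriers provide, for every $h>0$, an interior point method whose error is of order $r^h$ in the parameter $r$. This paper determines what the order $h$ costs in linear programming. Up to a polynomial in the number $m$ of constraints and in $\ln\kappa$, the worst-case cost of following the trajectory is $\kappa^{|h-1|/(h+1)}$, where $\kappa$ is the circuit imbalance of the constraint matrix.

The upper bound holds for fixed $h$ and for strictly feasible problems with a nonempty bounded optimal set. Given $\kappa$ and a point near the trajectory, Newton steps and a few long straight steps reach an exact optimum, in exact arithmetic, after a number of steps independent of the right-hand side and the objective. For totally unimodular matrices this number is polynomial in $m$ alone. The lower bound holds for $h\ne1$ and for every method whose steps keep all slacks within a fixed factor of the trajectory.

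## 1 Introduction

Consider the *linear programming problem*

$$\operatorname{Min}\{c^Tx \mid g(x)=Ax-b\ge 0\},\qquad A\in\mathbb R^{m\times n},\quad m\ge2. \tag{1}$$

Throughout we assume that $A$ has rank $n$, that $K^0=\{x\mid g(x)>0\}$ is nonempty, and that the set of optimal solutions is nonempty and bounded. Fix $h>0$ and form the *transformation function*

$$T(x,r)=c^Tx+r\sum_{i=1}^m\Gamma[g_i(x)],\qquad \Gamma'(\xi)=-\xi^{-1/h}.$$

The value $h=\frac12$ gives the inverse barrier [2], $h=1$ the logarithmic barrier, and $h=2$ the square root quasibarrier of Hamala [1]. By Theorem 13 of [1] and strict convexity, $T(\cdot,r)$ has a unique minimum point $x(r)\in K^0$ for each $r>0$. With $g(r)=g[x(r)]$, this *trajectory* is determined by

$$A^Tu(r)=c,\qquad u_i(r)\,g_i(r)^{1/h}=r\quad(i=1,\dots,m). \tag{2}$$

Hamala showed, under additional assumptions, that the error in the objective is of order $r^h$. This speaks for the quasibarriers ($h>1$). However, an order of convergence does not tell how much work is needed to decrease $r$. So we ask:

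*Question 1.* How fast can $r$ be decreased if Newton's method is to converge quadratically from the previous point?

*Question 2.* Where does the trajectory bend, and can the total work be bounded independently of $b$, $c$ and the accuracy?

*Question 3.* What dependence on $A$ is unavoidable for a given $h$?

A set $J$ of $n$ linearly independent rows of $A$ is a *basis*. The *circuit imbalance* $\kappa\ge1$ is the largest absolute value of an entry of $AA_J^{-1}$, over all bases $J$. It equals $1$ for totally unimodular matrices. Put

$$\theta=\frac{|h-1|}{h+1},\qquad \operatorname{dist}(x,y)=\max_i\left|\ln\frac{g_i(x)}{g_i(y)}\right|\quad(x,y\in K^0).$$

The positive constants $C,C_i,\gamma_i$, and those implied by $O(\cdot)$, depend only on $h$. Our answers are as follows.

Q1. One may always change $\ln r$ by $\gamma_0/(m^2\kappa^\theta)$ (Theorem 4).

Q2. Let $(\hat x,\hat u)$ be an optimal primal-dual pair. The trajectory is almost straight except near the at most $m^2/4$ positive values $r=\hat u_k\,g_l(\hat x)^{1/h}$ (Theorem 7). Given $\kappa$ and a point near the trajectory, (1) is solved exactly with $O(m^4\kappa^\theta\ln(m\kappa)\ln\ln(2m\kappa))$ steps (Theorem 8).

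Q3. For $h\ne1$, no method that stays within a fixed distance of the trajectory has a smaller exponent than $\theta$ (Theorem 9).

Thus the fast square root quasibarrier and the slow inverse barrier have the same price, $\kappa^{1/3}$.

The closest earlier complexity analysis for $h\ne1$ known to us is that of den Hertog, Roos and Terlaky [3]. It treats $h<1$, and its bounds are not polynomial in the input length. We know of no earlier bound for $h\ne1$ that is independent of $b$ and $c$, even for network problems.

For $h=1$ such a bound is due to Vavasis and Ye [4], as is the division of the path into $O(m^2)$ curved and straight parts. See [5], [6], [7] for later developments. We borrow their plan of alternating short steps with long ones. Their analysis uses the fact that all products $u_ig_i$ on the path are equal, so that relative changes are governed by an orthogonal projector. For $h\ne1$ the ratios of these products are unbounded, and Section 2 supplies a substitute. For $h=1$ our bounds are weaker than the known ones, and we have not optimized the powers of $m$.

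Lower bounds that count straight segments near a central path appear in [8], [9]. They concern self-concordant barriers and do not cover $h\ne1$.

## 2 The Projector of Relative Changes

Powers, quotients and logarithms of vectors are taken componentwise, and $\mathbf 1$ is the vector of ones. A nonzero vector of a subspace is *elementary* if its support is minimal. We use three known facts.

(F1) The largest absolute ratio of two nonzero entries of an elementary vector of $\operatorname{im}A$ is $\kappa$. The same bound holds in $\ker A^T$ ([10], Propositions 3.1 and 3.14).

(F2) Each vector $z$ of a subspace of $\mathbb R^m$ is a sum of at most $m$ elementary vectors whose nonzero entries have the signs of the corresponding entries of $z$ ([10], Lemma 2.1).

(F3) For a positive diagonal matrix $D$, the projector $\Omega(D)=A(A^TDA)^{-1}A^TD$ is a convex combination of the maps $z\mapsto AA_J^{-1}z_J$ (Dikin; see [11]). Hence $|\Omega(D)_{ij}|\le\kappa$.

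Let $\Omega=\Omega(D)$ and $\Omega'=\Omega(D(I+E))$, where $E$ is diagonal with entries greater than $-1$. Then $\Omega\Omega'=\Omega'$ and $\Omega(I+E)(I-\Omega')=0$. Therefore

$$(I+\Omega E)\,\Omega'=\Omega\,(I+E). \tag{3}$$

For $x\in K^0$ and $g=g(x)$ we put

$$S=\operatorname{diag}(g),\quad D=S^{-1-1/h},\quad P=D^{1/2}\Omega(D)D^{-1/2},\quad Q=Q(x)=S^{-1}\Omega(D)S,$$

$$d_i=D_{ii}^{1/2},\qquad \rho_{ij}=\max(d_i/d_j,\;d_j/d_i).$$

The matrix $P$ is an orthogonal projector. Since $d_ig_i=d_i^{(1-h)/(1+h)}$, we have

$$Q_{ij}=P_{ij}\,\frac{d_jg_j}{d_ig_i},\qquad \frac{d_jg_j}{d_ig_i}\le\rho_{ij}^{\theta}. \tag{4}$$

**Lemma 1.**

a) Both $|Q_{ij}|$ and $|(I-Q)_{ij}|$ are at most $\kappa\rho_{ij}^{\theta-1}$.

b) With $q=Q[x(r)]\mathbf 1$,

$$\frac{d\ln g(r)}{d\ln r}=hq,\qquad \frac{d\ln u(r)}{d\ln r}=\mathbf 1-q .$$

**Proof.** a) By (F3), $|P_{ij}|\le\kappa d_i/d_j$. As $P$ is symmetric, $|P_{ij}|\le\kappa/\rho_{ij}$. Now use (4) and $0\le P_{ii}\le1$.

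b) The trajectory is smooth by the implicit function theorem. Let a dot denote $d/d\ln r$. From $u=rg^{-1/h}$ we get $\dot u=rD(g-\dot g/h)$. Since $A^T\dot u=0$ and $\dot g\in\operatorname{im}A$, it follows that $\dot g=h\,\Omega(D)g$. This is the first formula, and the second follows from (2). Q.E.D.

The same argument gives $|Q_{ij}|\le\rho_{ij}^\theta\min(1,\kappa/\rho_{ij})\le\kappa^\theta$. This alone would lead to the exponent $2\theta$, because $Q$ enters both the speed of the trajectory and the error of a Newton step. The next lemma shows that a whole chain of entries obeys the bound for one entry, apart from a constant factor per link.

**Lemma 2.** For any indices $i=i_0,i_1,\dots,i_\ell=j$,

$$\prod_{a=1}^{\ell}\frac{|P_{i_{a-1}i_a}|}{32}\le\min\left(1,\frac{\kappa}{\rho_{ij}}\right).$$

**Proof.** Each factor is less than $1$. So we need only prove the bound $\kappa/\rho_{ij}$, for $i\neq j$ and for a chain from $i$ to $j$ with the largest product. We may assume that this product is positive. The chain then has no repeated index, and we rename its indices $0,1,\dots,\ell$. Put $p_a=|P_{a-1,a}|$. No shortcut increases the product, so

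$$|P_{a,a+s}|\le 32^{1-s}\,p_{a+1}\cdots p_{a+s}\qquad(0\le a<a+s\le\ell). \tag{5}$$

Let $Z=\{0,\dots,\ell\}$ and $H=I-\frac12P_{ZZ}$. The eigenvalues of $H$ lie in $[\frac12,1]$. We estimate $|(H^{-1})_{0\ell}|$ from both sides.

**I.** Let $E_{aa}=-\frac12$ for $a\in Z$, let the other entries of $E$ be zero, and put $\tilde P=D^{1/2}\Omega'D^{-1/2}$. By (3), $(I+PE)\tilde P=P(I+E)$. The $ZZ$ block of this identity is $H\tilde P_{ZZ}=I-H$. So $\tilde P_{ZZ}=H^{-1}-I$, which is symmetric. Applying (F3) to $\Omega'_{0\ell}$ and $\Omega'_{\ell0}$ gives

$$|(H^{-1})_{0\ell}|\le\kappa/\rho_{0\ell}.$$

**II.** Let $H'$ consist of the rows $0,\dots,\ell-1$ and the columns $1,\dots,\ell$ of $H$. Since $0<\det H\le1$, Cramer's rule gives $|(H^{-1})_{0\ell}|\ge|\det H'|$.

Put $\tau_a=4^{-a}p_1\cdots p_a$, with $\tau_0=1$. Multiply the entry of $H'$ in row $a$ and column $a'$ by $\tau_a/\tau_{a'}$. This divides the determinant by $\tau_\ell$. The absolute values in row $a$ of the new matrix are:

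- exactly $2$ in column $a+1$, which is the diagonal position;
- at most $2\cdot8^{1-s}$ in column $a+s$ for $s\ge2$, by (5);
- at most $1$ in column $a$;
- at most $\frac12\,4^{-s}$ in column $a-s$ for $s\ge1$.

The off-diagonal entries thus add up to at most $\frac27+1+\frac16<\frac32$. By Gershgorin's theorem every eigenvalue has modulus at least $\frac12$. Hence $|\det H'|\ge2^{-\ell}\tau_\ell=\prod(p_a/8)$. Together with part I this proves the lemma. Q.E.D.

For a vector $v>0$ let $\|z\|_v=\max_i|z_i|/v_i$. We use the same symbol for the induced matrix norm.

**Corollary 3.** There is $\gamma_1>0$ such that for each $x\in K^0$ there is a vector $v$ with $1\le v_i\le\kappa^\theta$ and

$$\|Q(y)\|_v\le128m\quad\text{whenever}\quad\operatorname{dist}(x,y)\le\gamma_1/m .$$

**Proof.** Let $Q=Q(x)$. Let $v_i$ be the supremum of $\prod(|Q_{i_{a-1}i_a}|/32)$ over all chains starting at $i$, including the chain of length zero, whose product is $1$. The quotients in (4) telescope. So, by Lemma 2, a chain ending at $j$ has product at most $\rho_{ij}^\theta\min(1,\kappa/\rho_{ij})\le\kappa^\theta$. Putting $i$ in front of a chain starting at $j$ shows that $|Q_{ij}|v_j\le32v_i$. Hence $\|Q\|_v\le32m$.

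Let $F=\operatorname{diag}[g(y)/g(x)]$ and $E=F^{-1-1/h}-I$. For small $\gamma_1$ we have $\|QE\|_v\le\frac12$, and (3) gives

$$Q(y)=F^{-1}(I+QE)^{-1}Q\,(I+E)F .$$

Here $\|(I+QE)^{-1}\|_v\le2$. For small $\gamma_1$ the norms of the three diagonal factors have product at most $2$. Q.E.D.

## 3 Newton's Method along the Trajectory

**Theorem 4.** There is $\gamma_0>0$ with the following property. Let

$$\operatorname{dist}[x^0,x(r)]\le\frac{\gamma_0}{m\kappa^\theta}, \tag{6}$$

and let $|\ln(r'/r)|\le\gamma_0/(m^2\kappa^\theta)$. Then the iterates $x^k$ of Newton's method for $T(\cdot,r')$, with full steps, remain in $K^0$, and

$$\operatorname{dist}[x^k,x(r')]\le2^{-2^k}\qquad(k=0,1,2,\dots).$$

**Proof.** Take $v$ from Corollary 3 at the point $x(r)$, and let $U=\{y\mid\operatorname{dist}[y,x(r)]\le\gamma_1/m\}$. Note that $\|z\|_v\le\|z\|_\infty\le\kappa^\theta\|z\|_v$.

**I.** While the trajectory stays in $U$, Lemma 1b gives $\|d\ln g/d\ln r\|_v\le128hm$. If $128h\gamma_0<\gamma_1$, it therefore cannot reach the boundary of $U$ between $r$ and $r'$, and

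$$\kappa^\theta\|\ln g(r')-\ln g(r)\|_v\le128h\gamma_0/m .$$

Put $\varepsilon_k=\kappa^\theta\|\ln g(x^k)-\ln g(r')\|_v$. Then $\operatorname{dist}[x^k,x(r')]\le\varepsilon_k$ and $\varepsilon_0\le(1+128h)\gamma_0/m$. For small $\gamma_0$, any iterate with $\varepsilon_k\le\varepsilon_0$ lies in $U$.

**II.** Suppose that $x^k\in K^0$ and $\varepsilon_k\le\varepsilon_0$. Take $g,S,D,Q$ at $x^k$ and put $z=g(r')/g-\mathbf 1$. By (2),

$$\nabla T=r'A^TDS\,[(\mathbf 1+z)^{-1/h}-\mathbf 1],\qquad\nabla^2T=\frac{r'}{h}A^TDA .$$

Hence $[g(x^{k+1})-g]/g=hQ[\mathbf 1-(\mathbf 1+z)^{-1/h}]$. Also $Qz=z$, because $g(r')-g\in\operatorname{im}A$. Subtracting, we get

$$\frac{g(r')-g(x^{k+1})}{g}=Q\psi(z),\qquad \psi(t)=t-h+h(1+t)^{-1/h}.$$

For $|t|\le\frac12$ we have $\psi(t)=O(t^2)$. Therefore

$$\kappa^\theta\|Q\psi(z)\|_v=O\big(m\,\|z\|_\infty\,\kappa^\theta\|z\|_v\big)=O(m\varepsilon_k^2).$$

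For small $\gamma_0$ this shows that $x^{k+1}\in K^0$ and $\varepsilon_{k+1}\le Cm\varepsilon_k^2$, with $C\ge1$ independent of $\gamma_0$. Choose $\gamma_0$ so that also $Cm\varepsilon_0\le\frac12$. By induction, $\varepsilon_k\le\varepsilon_0$ and $Cm\varepsilon_k\le2^{-2^k}$ for all $k$. Q.E.D.

## 4 The Straight Parts of the Trajectory

Fix an optimal solution $\hat x$ with optimal multipliers $\hat u$, and put $\hat g=g(\hat x)$. Thus $A^T\hat u=c$, $\hat u\ge0$ and $\hat u_i\hat g_i=0$. No nondegeneracy is assumed.

**Lemma 5.** Let $z\in\operatorname{im}A$, $w\in\ker A^T$ and $z_iw_i<0$. Then there is an index $j$ with

$$z_jw_j>0,\qquad|z_i|\le m\kappa|z_j|,\qquad|w_i|\le m\kappa|w_j| .$$

**Proof.** In the decompositions (F2) choose summands $z'$ and $w'$ with $|z'_i|\ge|z_i|/m$ and $|w'_i|\ge|w_i|/m$. They are orthogonal and $z_i'w_i'<0$, so $z'_jw'_j>0$ for some $j$. Then $z_jw_j>0$. By (F1), $|z_j|\ge|z_j'|\ge|z_i'|/\kappa$, and likewise for $w$. Q.E.D.

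**Lemma 6.**

a) For all $r>0$ we have $\hat g\le Mg(r)$ and $\hat u\le Mu(r)$, where $M=2(m\kappa)^{1+\max(h,1/h)}$.

b) There is $\gamma_2>0$ with the following property. If $x\in K^0$, $u>0$, $A^Tu=c$ and

$$\big|\ln[u_i\,g_i(x)^{1/h}/r]\big|\le\zeta\le\gamma_2/(m\kappa)\quad\text{for all }i,$$

then $\operatorname{dist}[x,x(r)]=O(m\kappa\zeta)$.

**Proof.** a) Let $z=g(r)-\hat g$ and $w=u(r)-\hat u$. Suppose that $\hat g_i>g_i(r)$. Then $z_i<0$ and $w_i=u_i(r)>0$. Take $j$ from Lemma 5. One of $\hat g_j,\hat u_j$ vanishes, so $z_j$ and $w_j$ are both positive. Hence

$$\hat g_i-g_i(r)\le m\kappa\,g_j(r),\qquad u_i(r)\le m\kappa\,u_j(r).$$

By (2) the second inequality means $g_j(r)\le(m\kappa)^hg_i(r)$. The first then gives $\hat g_i\le Mg_i(r)$. For $\hat u$, exchange $g$ with $u$ and $h$ with $1/h$.

b) Let $z=g(x)-g(r)$, $w=u-u(r)$, $s=z/g(r)$ and $t=w/u(r)$. Then

$$|\ln(1+t_i)+h^{-1}\ln(1+s_i)|\le\zeta. \tag{7}$$

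If $z_iw_i\ge0$, both $s_i$ and $t_i$ are $O(\zeta)$. Otherwise Lemma 5 gives an index $j$ with $z_jw_j>0$, and so

$$|z_i|=O(m\kappa\zeta)\,g_j(r),\qquad|w_i|=O(m\kappa\zeta)\,u_j(r).$$

By (2), either $g_j(r)\le g_i(r)$ or $u_j(r)\le u_i(r)$. So one of $s_i,t_i$ is $O(m\kappa\zeta)$. For small $\gamma_2$, (7) gives the same bound for the other. Q.E.D.

**Remark.** By Lemma 6a,

$$c^Tx(r)-c^T\hat x=\hat u^Tg(r)\le (Mr)^h\sum_{\hat u_j>0}\hat u_j^{1-h}.$$

So the error is of order at least $h$ for every problem (1) satisfying our assumptions.

**Definition.** The *critical values* of the parameter are the numbers

$$r_{kl}=\hat u_k\,\hat g_l^{1/h}\qquad(\hat u_k>0,\ \hat g_l>0).$$

The supports of $\hat u$ and $\hat g$ are disjoint, so there are at most $m^2/4$ of them.

**Theorem 7.** There is $C_1$ with the following property. Let $0<\delta\le\frac1{10}$ and $L=C_1\ln(m\kappa/\delta)$. Remove from $(0,\infty)$ the *windows* $|\ln(r/r_{kl})|<L$, and let $\mathcal I$ be a component of the remainder. Then the indices can be partitioned into sets $N$ and $B$ so that, whenever $\lambda\le1$ and $r,\lambda r\in\mathcal I$:

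a) up to factors between $e^{-\delta}$ and $e^{\delta}$,

$$\left(\frac{g_i(\lambda r)}{g_i(r)},\ \frac{u_i(\lambda r)}{u_i(r)}\right)\ \text{ equals }\ \begin{cases}(\lambda^h,\,1)&\text{for }i\in N,\\ (1,\,\lambda)&\text{for }i\in B;\end{cases}$$

b) $g_j(r)\le2g_i(r)$ implies $g_j(\lambda r)\le3g_i(\lambda r)$.

**Proof.** **I.** Fix any $r>0$ and take all quantities at $x(r)$. Put $\alpha=\hat g/g$ and $\beta=\hat u/u$. Since $g-\hat g\in\operatorname{im}A$, we have $(I-Q)(\mathbf 1-\alpha)=0$. Since $rA^TDS(\mathbf 1-\beta)=A^T(u-\hat u)=0$, we have $Q(\mathbf 1-\beta)=0$. Thus

$$q=Q\beta,\qquad\mathbf 1-q=(I-Q)\alpha .$$

Let $\mu=\min(1,h)$, so that $(1-\theta)\ln\rho_{kl}=(\mu/h)\,|\ln(g_k/g_l)|$. Consider indices $i,j$ with

$$\tfrac12\le g_i/g_j\le2. \tag{8}$$

Then $\rho_{ij}^{1-\theta}\le2$. Lemma 1a and the inequality $\rho_{kl}\le\rho_{ki}\rho_{ij}\rho_{jl}$ give

$$|q_i(1-q_j)|\le\kappa^2\sum_{k,l}\beta_k\alpha_l(\rho_{ik}\rho_{jl})^{\theta-1}\le2\kappa^2\sum_{k,l}\beta_k\alpha_l\,\rho_{kl}^{\theta-1}.$$

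For a nonzero term, (2) gives $r_{kl}/r=\beta_k(\alpha_l\,g_l/g_k)^{1/h}$. By Lemma 6a, $\alpha_l,\beta_k\le M$. Hence

$$\mu\,|\ln(r_{kl}/r)|\le|\ln\beta_k|+|\ln\alpha_l|+(1-\theta)\ln\rho_{kl}\le4\ln M-\ln\big(\beta_k\alpha_l\rho_{kl}^{\theta-1}\big).$$

So (8) implies

$$|q_i(1-q_j)|\le\varphi(r):=2\kappa^2M^4\sum_{k,l}e^{-\mu|\ln(r/r_{kl})|}, \tag{9}$$

where the sum is over the pairs defining critical values.

**II.** Both $\sup_{\mathcal I}\varphi$ and $\int_{\mathcal I}\varphi\,d\ln r$ are at most $m^2\kappa^2M^4e^{-\mu L}/\mu$. Choose $C_1$ so that this is at most $\delta/(2+2h)$. By (9) with $i=j$, no $q_i$ takes the value $\frac12$ on $\mathcal I$. Let $N$ contain the indices with $q_i>\frac12$ on $\mathcal I$, and $B$ the others. Then $|1-q_i|\le2\varphi$ for $i\in N$, and $|q_i|\le2\varphi$ for $i\in B$. Integrating the formulas of Lemma 1b gives a).

Part b) follows from a) unless $i\in N$ and $j\in B$. In that case $q_i(1-q_j)>\frac14$ on $\mathcal I$, so by (9) the relation (8) holds nowhere on $\mathcal I$. By continuity, if $g_j\le2g_i$ at one point of $\mathcal I$, then $g_j<g_i/2$ on all of $\mathcal I$. Q.E.D.

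## 5 A Finite Algorithm

Put $\eta=\gamma_3/(m\kappa)^2$ and $\delta=\gamma_4\eta/(m\kappa)$, where first $\gamma_3$ and then $\gamma_4$ are chosen sufficiently small. The algorithm starts from a value $r>0$ and a point satisfying (6). It does not need to know the critical values.

**Step 1** (short steps). By Theorem 4, compute a point $y$ within distance $\delta$ of $x(r)$. Pass through $O(m^2\kappa^\theta)$ parameter values, solving each problem to distance $\delta$, to obtain a point $x$ within distance $\delta$ of $x(r/2)$. Replace $r$ by $r/2$.

**Step 2** (prediction). Put $g=g(x)$ and $u=rg^{-1/h}$. Let $N=\{i\mid g_i(y)>2^{h/2}g_i\}$, and let $B$ be its complement. For $0\le\lambda\le1$ define

$$(\bar g_i(\lambda),\bar u_i(\lambda))=\begin{cases}(\lambda^hg_i,\ u_i)&\text{for }i\in N,\\(g_i,\ \lambda u_i)&\text{for }i\in B.\end{cases}$$

Form a basis $J$ by scanning the rows of $A$ in order of nondecreasing $g_i$ and keeping each row that is independent of those already kept. Define $\tilde x(\lambda)$ and $\tilde u(\lambda)$ by

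$$g_j[\tilde x(\lambda)]=\bar g_j(\lambda)\ \ (j\in J),\qquad \tilde u_i(\lambda)=\bar u_i(\lambda)\ \ (i\notin J),\qquad A^T\tilde u(\lambda)=c .$$

Call $\lambda\in[0,1]$ *admissible* if, componentwise,

$$|g[\tilde x(\lambda)]-\bar g(\lambda)|\le\eta\,\bar g(\lambda),\qquad|\tilde u(\lambda)-\bar u(\lambda)|\le\eta\,\bar u(\lambda). \tag{10}$$

**Step 3** (long step). If $1$ is admissible, let $\lambda_0$ be the least admissible number and replace $(x,r)$ by $(\tilde x(\lambda_0),\lambda_0r)$. If now $r=0$, stop. Otherwise return to Step 1.

The first inequalities in (10) are linear in $\lambda^h$, and the second are linear in $\lambda$. So the admissible numbers form a closed interval, which is found by ratio tests. Moreover $\tilde x(1)=x$, and the points $\tilde x(\lambda)$ lie on a straight line.

**Theorem 8.** From any $r>0$ and any point satisfying (6), the algorithm stops at an optimal solution of (1). It uses $O(m^2\ln(m\kappa))$ long steps and

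$$O\big(m^4\,\kappa^\theta\,\ln(m\kappa)\,\ln\ln(2m\kappa)\big)$$

Newton steps.

**Proof.** **I.** We first show that every long step is safe. We have $\bar u_i(\lambda)\bar g_i(\lambda)^{1/h}=\lambda r$. So for an admissible $\lambda>0$, Lemma 6b gives

$$\operatorname{dist}[\tilde x(\lambda),x(\lambda r)]=O(m\kappa\eta).$$

For small $\gamma_3$ this restores (6). If $0$ is admissible, then $g[\tilde x(0)]\ge0$ vanishes on $N$, and $\tilde u(0)\ge0$ vanishes on $B$. Thus $\tilde x(0)$ is optimal.

**II.** Suppose that, after Step 1, the range $[r,2r]$ lies in a component $\mathcal I$ of Theorem 7. We show that Step 3 reaches or passes the lower end of $\mathcal I$.

By Theorem 7a, the ratio $g_i(y)/g_i$ is within a factor $e^{3\delta}$ of $2^h$ or of $1$, according to the class of $i$. For small $\gamma_4$, Step 2 therefore finds the partition of Theorem 7. Let $\lambda\le1$ and $\lambda r\in\mathcal I$. Again by Theorem 7a,

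$$\bar g_i(\lambda)=[1+O(\delta)]\,g_i(\lambda r),\qquad\bar u_i(\lambda)=[1+O(\delta)]\,u_i(\lambda r). \tag{11}$$

Let $\Theta=AA_J^{-1}$, with columns indexed by $J$. If $\Theta_{ij}\ne0$, then $g_j\le g_i$ by the choice of $J$, and so $g_j(r)\le2g_i(r)$. Theorem 7b and (2) then give

$$g_j(\lambda r)\le3g_i(\lambda r),\qquad u_i(\lambda r)\le3^{1/h}u_j(\lambda r).$$

Consequently, for all $i$ and for all $j\in J$ respectively,

$$g_i[\tilde x(\lambda)]-g_i(\lambda r)=\sum_{j\in J}\Theta_{ij}\,[\bar g_j(\lambda)-g_j(\lambda r)]=O(m\kappa\delta)\,g_i(\lambda r),$$

$$\tilde u_j(\lambda)-u_j(\lambda r)=-\sum_{i\notin J}\Theta_{ij}\,[\bar u_i(\lambda)-u_i(\lambda r)]=O(m\kappa\delta)\,u_j(\lambda r).$$

For small $\gamma_4$ these relations and (11) imply (10). So every such $\lambda$ is admissible, including $\lambda=1$. The admissible set is closed, hence $\lambda_0r\le\inf\mathcal I$.

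**III.** The ranges $[r,2r]$ of different cycles have disjoint interiors. At most $2L/\ln2+2$ of them meet a given window, and $L=O(\ln(m\kappa))$. Every other range lies in a component $\mathcal I$, and by part II each component contains at most one. So there are $O(m^2\ln(m\kappa))$ cycles. Each uses $O(m^2\kappa^\theta)$ parameter values. By Theorem 4, each value needs $O(\ln\ln(1/\delta))$ Newton steps. Q.E.D.

**Remark.** If $A$ is totally unimodular, as in network flow problems, the bound is $O(m^4\ln m\,\ln\ln 2m)$ for every fixed $h$. In Sections 2–5, $\kappa$ may be replaced by any known upper bound on it.

**Remark.** We count steps in exact real arithmetic with powers, and the starting point is given. We do not treat initialization or the length of the numbers. For $h=1$ these questions are studied in [12].

## 6 The Exponent Cannot Be Improved

For $R\ge2$ define the *tube*

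$$\mathcal N_R=\{y\in K^0\mid\operatorname{dist}[y,x(r)]\le\ln R\ \text{ for some }r>0\}.$$

The example below iterates a tent map, in the manner of the Klee–Minty cube. Bending a central path by weighting the constraints goes back to the redundant cubes of [13]. The costs, close to $4^{-k}$, are suggested by Yarotsky's sawtooth expansion and its linear relaxation [14]. To obtain the exact exponent, each of the $p$ levels may lose only a factor $1+O(1/p)$.

**Theorem 9.** Let $h\ne1$ and $R\ge2$, and put $r_1=\frac13(3R^2)^{-1/h}$. For each integer $p\ge2$ there is a problem (1), satisfying our assumptions, with $n=p+1$ and $m=2p+1$, such that:

a) $C^{-1}2^{p/\theta}\le\kappa\le(pR)^C\,2^{p/\theta}$;

b) every polygonal line in $\mathcal N_R$ that starts within distance $\ln R$ of $x(1)$ and ends within distance $\ln R$ of some $x(r)$ with $r\le r_1$ has at least $2^p$ segments.

**Proof.** Put $\varepsilon=1/p$, $a=2+\varepsilon$ and $\sigma=(1-\varepsilon)/(2a)$. The variables are $x_0,\dots,x_p$, and the objective is $2x_0-\sum_{k=1}^p\sigma^kx_k$. Let

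$$\ell_0=x_0+2,\qquad\ell_k^\pm=1+\varepsilon\pm ax_{k-1}-x_k\quad(k=1,\dots,p).$$

The constraint functions are $s_0\ell_0$ and $s_k\ell_k^\pm$, where $s_k=w_k^{h/(h-1)}$ and

$$w_0=3(3R)^{1/h},\qquad w_k=\omega\sigma^k\ \ (k\ge1),\qquad\omega=\frac\varepsilon2\Big(\frac\varepsilon R\Big)^{1/h}.$$

Clearly $A$ has full rank and $K^0\ne\emptyset$. Let $\nu_0,\nu_k^\pm$ denote the multipliers multiplied by $s_0,s_k$, and put $\nu^\pm_{p+1}=0$. The equation $A^Tu=c$ reads

$$\nu_0+a(\nu_1^+-\nu_1^-)=2,\qquad\nu_k^++\nu_k^-=\sigma^k+a(\nu_{k+1}^+-\nu_{k+1}^-). \tag{12}$$

It has the positive solution $\nu_0=2$, $\nu_k^\pm=\sigma^k/2$. So the optimal set is nonempty and bounded.

**I.** We estimate $\kappa$ by (F1). An elementary vector of $\operatorname{im}A$ has the form $Ay$, where $y$ spans the null space of some set of rows. Cut the sequence $y_0,\dots,y_p$ before each $y_k$, $k\ge1$, for which neither row $\ell_k^\pm$ is in the set. The equations separate over the resulting blocks, and inside a block $|y_k|=a|y_{k-1}|$. The null space has dimension one, so $y$ is supported on a single block. We may assume $|y_k|=a^k$ there.

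An entry of $Ay$ at level $k$ then has modulus $0$, $s_ka^k$ or $2s_ka^k$. Hence

$$\kappa\le2\max_{k,l}\frac{s_ka^k}{s_la^l}.$$

For $1\le k\le p$, the numbers $a^k$ and $\sigma^k$ are within constant factors of $2^k$ and $4^{-k}$. So $s_ka^k$ is within a constant factor of

$$\omega^{h/(h-1)}\;2^{-k(h+1)/(h-1)}.$$

Since $1\le w_0/\omega\le(pR)^{O(1)}$, the upper bound in a) follows.

The vector $y_k=a^k$ spans the null space of the $p$ rows $\ell_k^+$. So $Ay$ is elementary, and its entries in the rows $\ell_k^-$ are $-2s_ka^k$. Comparing $k=1$ with $k=p$ gives the lower bound in a).

**II.** Next we locate the tube. On the trajectory put $V_k=\nu_k^++\nu_k^-$. By (12), $|V_k-\sigma^k|\le aV_{k+1}$. Since $2a\sigma=1-\varepsilon$, backward induction gives

$$\varepsilon\sigma^k\le V_k\le2\sigma^k,\qquad1\le\nu_0\le3 .$$

By (2), $\ell_0=(rw_0/\nu_0)^h$ and $\ell_k^\pm=(rw_k/\nu_k^\pm)^h$ at $x(r)$. Therefore, at $x(r)$,

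$$3Rr^h\le\ell_0\le3^{h+1}Rr^h,\qquad\min(\ell_k^+,\ell_k^-)\le r^h\varepsilon/R .$$

Now let $\operatorname{dist}[y,x(r)]\le\ln R$. If $r=1$, then $y_0\ge1$. If $r\le r_1$, then $y_0\le-1$. If $|y_0|\le1$, then $r\le1$, and so

$$0<1+\varepsilon-a|y_{k-1}|-y_k\le\varepsilon\qquad(k=1,\dots,p).$$

Thus every $y\in\mathcal N_R$ with $|y_0|\le1$ satisfies

$$|y_{k-1}|=1\ \Rightarrow\ y_k<-1,\qquad y_{k-1}=0\ \Rightarrow\ y_k\ge1. \tag{13}$$

**III.** By a *crossing at level $k$* we mean an arc of the polygonal line on which $|y_k|\le1$ and whose ends have $y_k=1$ and $y_k=-1$, in either order. By part II there is a crossing at level $0$. Inside it, (13) shows that each crossing at level $k-1$ contains two nonoverlapping crossings at level $k$. So there are $2^p$ nonoverlapping crossings at level $p$.

Choose a zero of $y_p$ in each of them. Between any two of these zeros the line has a point with $|y_p|=1$. Since $y_p$ is affine on each segment, no two of the zeros lie on the same segment. This proves b). Q.E.D.

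**Remark.** For fixed $h\neq1$ and $R$, these problems have $\kappa\to\infty$ and $m=O(\ln\kappa)$. They require $\kappa^\theta/(\ln\kappa)^{O(1)}$ steps merely to decrease $r$ by a constant factor. So no method whose steps stay in $\mathcal N_R$ admits a bound $\kappa^{\theta'}\operatorname{poly}(m,\ln\kappa)$ with $\theta'<\theta$.

This includes the algorithm of Section 5. Balls of the metric $\operatorname{dist}$ are convex, so by Theorem 4 and part I of the proof of Theorem 8 its polygonal line lies in $\mathcal N_2$, except possibly for the final point.

**Remark.** For $h\ne1$ the trajectory depends on the scaling of the constraints, and so does $\kappa$. Theorem 9 concerns the problem as it is written. We do not claim a lower bound for methods that first rescale the rows to reduce $\kappa$, as in [6].
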